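\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HS}{\mathcal{N}_2}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}

\title{Beyond the Hardy Space:\\ Existence, Interpolation and Pointwise Error Bounds\\ in $\Ht$ Optimal Model Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the interpolatory $\Ht$ optimality theorem of Tilki, Breiten and G\"u\u{g}ercin for linear systems whose inputs and outputs lie in Hilbert spaces. That theorem needs a finite $\Ht$ norm, which fails for the planar heat equation with overlapping control and observation domains. Removing the constant term from the squared error gives a cost that makes sense for every operator-valued function $G$ holomorphic in the right half-plane. We show that this cost is bounded below on stable complex models of order $r$ exactly when $\sqrt{\re s}\,\|G(s)\|$ is bounded, and that it has a minimizer whenever $G$ is a limit of finite order models in this weighted supremum norm. Local minimizers satisfy tangential Hermite conditions, whatever the multiplicities of their poles. Our main result is a further necessary condition, valid at every point of the half-plane: each global minimizer $G_r$ satisfies
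\[
2\re s\,\|G(s)-G_r(s)\|^2\le K\,\frac{\log(r+1)}{r}\,\|G_r\|_{\Ht}^2
\]
with an absolute constant $K$. This bound is sharp up to the logarithm, and it appears to be new even for scalar systems.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many distributed parameter models can be written as a linear time-invariant (LTI) system
\begin{equation}\label{eq:sys}
\dot x(t)=\mathcal A x(t)+\mathcal B u(t),\qquad y(t)=\mathcal C x(t),\qquad x(0)=0 .
\end{equation}
Here $\mathcal A$ generates an exponentially stable $C_0$-semigroup on a Banach space $X$, the operators $\mathcal B\colon U\to X$ and $\mathcal C\colon X\to Y$ are bounded, and $U,Y$ are separable complex Hilbert spaces. The input-output map is encoded in the transfer function $G(s)=\mathcal C(s-\mathcal A)^{-1}\mathcal B$, which is holomorphic in the open right half-plane $\Cx_+$. A reduced model of order $r$ has a transfer function
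\begin{equation}\label{eq:rom}
G_r(s)=C(s-A)^{-1}B,\qquad A\in\Cx^{r\times r},\quad B\in\mathcal L(U,\Cx^r),\quad C\in\mathcal L(\Cx^r,Y),
\end{equation}
where $A$ is Hurwitz, that is, its eigenvalues have negative real parts. The $\Ht$ model reduction problem asks for a $G_r$ that minimizes $\|G-G_r\|_{\Ht}$.

For finite dimensional $U$ and $Y$ this problem has a long history. A minimizer interpolates $G$, in the tangential Hermite sense, at the reflections of its own poles \cite{ML,GAB}. State space forms of these conditions go back to Wilson \cite{Wilson}, and poles of higher order were treated by Van Dooren, Gallivan and Absil \cite{VGA}. Minimizers exist and use all $r$ states unless the error is zero; see Baratchart \cite{Bar}. The interpolation conditions have since been carried over to other domains \cite{BB} and to scalar reproducing kernel Hilbert spaces \cite{DAKV}. On the quantitative side, there are lower bounds for the optimal $\Ht$ error \cite{GLP,BCQ,BBCCZ}, and the pointwise behavior of best approximants is understood for special classes, such as scalar functions with branch points \cite{BSY}.

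The work closest to ours is that of Tilki, Breiten and G\"u\u{g}ercin \cite[Theorem~9]{TBG}. They prove the interpolation conditions for infinite dimensional $U$ and $Y$, assuming that $G$ lies in the Hardy space of Hilbert--Schmidt valued functions and that an optimal model with semi-simple poles is given. This leaves three questions. First, a system \eqref{eq:sys} need not have a finite $\Ht$ norm. The heat equation that illustrates the interpolation framework in \cite{TBG} does not have one if the control and observation domains overlap. What does optimality mean in that case? Second, do optimal models exist, now that the tangential directions range over noncompact spheres? Third, interpolation gives information at $r$ points and in $r$ directions only. What does optimality say about the error elsewhere?

We address these questions by working with the cost $\|G_r\|_{\Ht}^2-2\re\langle G,G_r\rangle$, which involves only finitely many values and derivatives of $G$, and with the norm
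\begin{equation}\label{eq:Wnorm}
\|G\|_{\W}:=\sup_{s\in\Cx_+}\sqrt{2\re s}\;\|G(s)\| .
\end{equation}
As in \cite{TBG}, reduced models may have complex coefficients. For a holomorphic function $G\colon\Cx_+\to\mathcal L(U,Y)$ we obtain the following.
\begin{itemize}
\item In Theorem~\ref{thm:value}, we show that the cost is bounded below if and only if $\|G\|_\W<\infty$, which holds for every system \eqref{eq:sys}. We also determine the optimal value up to an absolute factor.
\item In Theorem~\ref{thm:exist}, we prove that optimal models of every order exist if $G$ is a $\|\cdot\|_\W$-limit of finite order models. This covers all of $\Ht$ and all systems \eqref{eq:sys} with an analytic semigroup and a compact resolvent. For general systems \eqref{eq:sys} existence can fail.
\item In Theorem~\ref{thm:remove}, we show that one state can be removed from any stable model of order $r$ with a relative $\Ht$ error $O(\sqrt{\log(r+1)/r})$, uniformly in the poles and in $U$ and $Y$.
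\item In Theorem~\ref{thm:main}, our main result, we prove the interpolation conditions for all local minimizers, with no Hilbert--Schmidt or semi-simplicity assumption. For global minimizers we add the condition
\[
\|G-G_r\|_\W^2\le K\,\frac{\log(r+1)}{r}\,\|G_r\|_{\Ht}^2 .
\]
\end{itemize}
For $G\in\Ht$ one has $\|G_r\|_{\Ht}\le\|G\|_{\Ht}$. Optimal models therefore converge pointwise at a rate that is uniform over the unit ball of $\Ht$, although their $\Ht$ errors obey no such rate. The factor $1/r$ cannot be improved. We do not know whether the logarithm is needed.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:problem} formulates the extended problem, treats its optimal value and solvability, and discusses the heat equation. Section~\ref{sec:opt} contains the optimality conditions and their consequences. The two longer proofs are in Appendix~\ref{sec:app}.

\section{Mathematical preliminaries and notation}\label{sec:prelim}

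We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm and $\|\cdot\|_{\mathcal N_1}$ for the trace norm. A star denotes the Hilbert adjoint, and $b^*=\langle\cdot,b\rangle$ for a vector $b$. Area measure on $\Cx_+$ is $\mathrm dS$.

The Hardy space $\Ht$ consists of the holomorphic functions $F\colon\Cx_+\to\HS(U,Y)$ with
\[
\|F\|_{\Ht}^2=\sup_{\alpha>0}\frac1{2\pi}\int_\R\|F(\alpha+i\omega)\|_{\HS}^2\dd\omega<\infty .
\]
By the Paley--Wiener theorem, the Laplace transform is unitary from $L_2(\R_+;\HS)$ onto $\Ht$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:point}
2\re s\,\|F(s)\|_{\HS}^2\le\|F\|_{\Ht}^2,\qquad\text{and so}\qquad \|F\|_\W\le\|F\|_{\Ht}.
\end{equation}

Let $\Sigma_r\subset\Ht$ be the set of functions \eqref{eq:rom} with state dimension at most $r$, with $\Sigma_0=\{0\}$, and let $\Sigma=\bigcup_r\Sigma_r$. Note that $\Sigma_r+\Sigma_n\subset\Sigma_{r+n}$. Let $\W$ be the Banach space of holomorphic $G\colon\Cx_+\to\mathcal L(U,Y)$ for which \eqref{eq:Wnorm} is finite. This is the growth condition that appears in Weiss's work on admissibility \cite{Weiss}. Finally, $\W_0$ is the closure of $\Sigma$ in $\W$. Since $\Sigma$ is dense in $\Ht$, \eqref{eq:point} gives $\Ht\subset\W_0\subset\W$.

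The $\W$ norm controls outputs on every finite horizon. If $y$ and $y_r$ are the outputs of \eqref{eq:sys} and \eqref{eq:rom} for the same input $u$ and zero initial states, then
\begin{equation}\label{eq:output}
\|y-y_r\|_{L_2(0,T;Y)}\le\sqrt{eT}\;\|G-G_r\|_\W\,\|u\|_{L_2(0,T;U)},\qquad T>0 .
\end{equation}
To see this, set $u=0$ after time $T$, multiply input and output by $e^{-t/(2T)}$, and apply Plancherel's theorem on the line $\re s=1/(2T)$.

We will use the following form of the Bergman reproducing formula.

\begin{lemma}\label{lem:repr}
Every $G\in\W$ satisfies
\begin{equation}\label{eq:repr}
G(z)=\frac1\pi\int_{\Cx_+}\frac{G(s)}{(z+\bar s)^2}\dd S(s),\qquad z\in\Cx_+ .
\end{equation}
Suppose in addition that the values of $G$ are compact, and that for each $\varepsilon>0$ we have $\sqrt{2\re s}\,\|G(s)\|\le\varepsilon$ outside a compact subset of $\Cx_+$. Then $G\in\W_0$.
\end{lemma}

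\begin{proof}
The integral converges absolutely, because
\begin{equation}\label{eq:kernel}
\frac1\pi\int_{\Cx_+}\frac{(2\re s)^{-1/2}}{|z+\bar s|^2}\dd S(s)=\int_0^\infty\frac{(2\alpha)^{-1/2}}{\alpha+\re z}\dd\alpha=\frac{\pi}{\sqrt{2\re z}} .
\end{equation}
On the line $s=\alpha+i\omega$ we have $z+\bar s=z+2\alpha-s$. Closing the contour to the right shows that the integral over $\omega$ equals $-2\pi G'(z+2\alpha)$. Integration over $\alpha>0$ gives \eqref{eq:repr}.

For the second claim, split \eqref{eq:repr} into the integral over the compact set and the rest. By \eqref{eq:kernel}, the rest has $\W$ norm at most $\pi\varepsilon$. On the compact set, $s\mapsto G(s)/(\,\cdot+\bar s)^2$ is a continuous map into $\W$. Its values lie in $\W_0$, since $G(s)$ is a norm limit of finite rank operators. Hence its integral lies in $\W_0$.
\end{proof}

The transfer function of \eqref{eq:sys} satisfies $\|G(s)\|\le M/(1+\re s)$ for some $M$, so it belongs to $\W$. If the semigroup is also analytic, then $\|G(s)\|\le M/(1+|s|)$ on $\Cx_+$ for some $M$; see \cite[Section~II.4]{EN}. If moreover $\mathcal A$ has compact resolvent, Lemma~\ref{lem:repr} shows that $G\in\W_0$.

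\section{The $\Ht$ model reduction problem beyond the Hardy space}\label{sec:problem}

In this section we define the cost, decide when it is bounded below, and prove the existence of minimizers. Throughout, $G\colon\Cx_+\to\mathcal L(U,Y)$ is holomorphic.

\subsection{Model reduction problem for holomorphic transfer functions}

Each $R\in\Sigma$ has a finite partial fraction expansion $R(s)=\sum_{\lambda,k}M_{\lambda,k}(s-\lambda)^{-k-1}$ with finite rank coefficients. We define
\begin{equation}\label{eq:pair}
\langle G,R\rangle:=\sum_{\lambda,k}\frac{(-1)^k}{k!}\tr\bigl(M_{\lambda,k}^*\,G^{(k)}(-\bar\lambda)\bigr).
\end{equation}
This is linear in $G$ and conjugate-linear in $R$. For $G\in\Ht$ it is the $\Ht$ inner product, as one sees in the time domain; the rank one case is \cite[Theorem~8]{TBG}. If $R(s)=C(s-A)^{-1}B$ with $A$ Hurwitz, then $B^*(s+A^*)^{-1}C^*=-R(-\bar s)^*$, and the residue theorem gives
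\begin{equation}\label{eq:contour}
\langle G,R\rangle=\frac1{2\pi i}\oint_\Gamma\tr\bigl(C^*G(s)B^*(s+A^*)^{-1}\bigr)\dd s .
\end{equation}
Here $\Gamma\subset\Cx_+$ is a positively oriented circle around the eigenvalues of $-A^*$.

\begin{definition}
The \emph{cost} of $R\in\Sigma$ is $J(R):=\|R\|_{\Ht}^2-2\re\langle G,R\rangle$. A model $G_r\in\Sigma_r$ is \emph{optimal} if it minimizes $J$ on $\Sigma_r$. It is \emph{locally optimal} if it minimizes $J$ on an $\Ht$ neighborhood of itself in $\Sigma_r$. We put
\[
m_r:=-\inf_{R\in\Sigma_r}J(R),\qquad d_r:=\inf_{R\in\Sigma_r}\|G-R\|_\W .
\]
\end{definition}

For $G\in\Ht$ we have $J(R)=\|G-R\|_{\Ht}^2-\|G\|_{\Ht}^2$. In that case these are the usual notions of $\Ht$ optimality, and $m_r\le\|G\|^2_{\Ht}$. For every $G$ and all $R,D\in\Sigma$,
\begin{equation}\label{eq:expand}
J(R+D)=J(R)+\|D\|_{\Ht}^2-2\re\langle G-R,D\rangle .
\end{equation}

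\subsection{The optimal value}

The next lemma is a Bernstein inequality in dual form. For scalar functions it is, up to the constant, a case of Pekarskii's inequalities \cite{Pek}. The weight $t^{-1/2}$ in the proof comes from the weighted Hankel operator of \cite{GLP}; see also \cite{AP}.

\begin{lemma}\label{lem:bern}
If $G\in\W$ and $R\in\Sigma_r$, then $|\langle G,R\rangle|\le\pi\sqrt r\,\|G\|_\W\|R\|_{\Ht}$.
\end{lemma}

\begin{proof}
We first note that
\[
\langle G,R\rangle=-\frac1\pi\int_{\Cx_+}\tr\bigl(R'(s)^*G(s)\bigr)\dd S(s).
\]
For $R=M/(s-\lambda)$ this is \eqref{eq:repr} at $z=-\bar\lambda$. Higher order poles follow by differentiating in $\bar\lambda$, and the general case by additivity.

Let $R\ne0$ have a minimal realization $(A,B,C)$ of dimension $n\le r$. Then the matrix $P=\int_0^\infty t^{-1/2}e^{At}BB^*e^{A^*t}\dd t$ is positive definite. We factor $-R'=F_1F_2$ with
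\[
F_1(s)=C(s-A)^{-1}P^{1/2},\qquad F_2(s)=P^{-1/2}(s-A)^{-1}B .
\]
If $F$ is the Laplace transform of $f$, Plancherel's theorem on vertical lines gives
\[
I(F):=\int_{\Cx_+}\frac{\|F(s)\|_{\HS}^2}{\sqrt{2\re s}}\dd S(s)=\pi^{3/2}\int_0^\infty t^{-1/2}\|f(t)\|_{\HS}^2\dd t .
\]
Thus $I(F_2)=\pi^{3/2}n$. Since $\int_0^T(t(T-t))^{-1/2}\dd t=\pi$, we also have
\[
I(F_1)=\pi^{3/2}\int_0^\infty\!\!\int_0^\infty\frac{\|Ce^{A(t+t')}B\|_{\HS}^2}{\sqrt{tt'}}\dd t\dd t'=\pi^{5/2}\|R\|_{\Ht}^2 .
\]
Now $\|R'\|_{\mathcal N_1}\le\|F_1\|_{\HS}\|F_2\|_{\HS}$, so $|\langle G,R\rangle|\le\pi^{-1}\|G\|_\W\sqrt{I(F_1)I(F_2)}$. This is the claim.
\end{proof}

We combine this with one step of the greedy algorithm \cite{DT} and the dyadic summation that is customary in nonlinear approximation.

\begin{theorem}[Size of the optimal value]\label{thm:value}
Let $r\ge1$. Then $m_r<\infty$ if and only if $G\in\W$. In that case
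\begin{equation}\label{eq:value}
\sum_{k=0}^{r-1}d_k^2\le m_r\le8\pi^2\sum_{k=0}^{r-1}d_k^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $R\in\Sigma_k$, $a\in\Cx_+$, and let $b\in U$ be a unit vector. Apply \eqref{eq:expand} with $D=cb^*/(s+\bar a)$ and $c=2\re a\,(G-R)(a)b$. This gives $J(R+D)=J(R)-2\re a\,\|(G-R)(a)b\|^2$. Since $R+D\in\Sigma_{k+1}$, taking suprema over $a$ and $b$ yields
\begin{equation}\label{eq:greedy}
\|G-R\|_\W^2\le m_{k+1}+J(R),\qquad R\in\Sigma_k .
\end{equation}
With $R=0$ we see that $m_r\ge m_1=\infty$ if $G\notin\W$. In general \eqref{eq:greedy} gives $m_{k+1}\ge m_k+d_k^2$, which proves the lower bound.

Now let $G\in\W$, $F\in\Sigma_n$ and $R\in\Sigma_r$. By \eqref{eq:expand} and Lemma~\ref{lem:bern},
\[
J(R)\ge J(F)+\|R-F\|_{\Ht}^2-2\pi\sqrt{r+n}\,\|G-F\|_\W\|R-F\|_{\Ht}\ge-m_n-\pi^2(r+n)\|G-F\|_\W^2 .
\]
Consequently
\begin{equation}\label{eq:jump}
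m_r\le m_n+\pi^2(r+n)\,d_n^2 .
\end{equation}
Put $r_0=r$ and $r_{j+1}=\lfloor r_j/2\rfloor$, and apply \eqref{eq:jump} to consecutive terms until $0$ is reached. The last step contributes $\pi^2d_0^2$. For $j\ge1$ with $r_j\ge1$ we have $r_{j-1}+r_j\le4r_j\le8(r_j-r_{j+1})$. As $d_k$ is nonincreasing, the step from $r_{j-1}$ to $r_j$ contributes at most $8\pi^2\sum_{r_{j+1}<k\le r_j}d_k^2$. Summation proves the upper bound.
\end{proof}

\subsection{Existence of optimal models}

\begin{theorem}[Existence and stability]\label{thm:exist}
Let $G\in\W_0$ and $r\ge1$. Every minimizing sequence for $J$ in $\Sigma_r$ has a subsequence that converges in $\Ht$ to an optimal model. The same conclusion holds for any sequence of optimal order $r$ models of functions $G^{(n)}$ with $\|G^{(n)}-G\|_\W\to0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bern} a minimizing sequence $(R_n)$ is bounded in $\Ht$. We pass to a subsequence with weak limit $R$.

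We show that $R\in\Sigma_r$ by Kronecker's rank argument. Let $h_n,h$ be the impulse responses of $R_n,R$. Let $V\subset L_2(\R_+;Y)$ be the span of the functions $h(\cdot+t)u$, where $t\ge0$ and $u\in U$. Take $r+1$ of these functions, $f_j=h(\cdot+t_j)u_j$. The functions $f_{j,n}=h_n(\cdot+t_j)u_j$ converge weakly to $f_j$, and for fixed $n$ they are linearly dependent because $R_n\in\Sigma_r$. Hence $\det[\langle f_j,f_k\rangle]=\lim_n\det[\langle f_{j,n},f_k\rangle]=0$, and $\dim V\le r$. The left shift semigroup preserves $V$ and tends strongly to zero. On $V$ it therefore equals $e^{At}$ with $A$ Hurwitz, and $V$ lies in the domain $H^1(\R_+;Y)$ of its generator. With $Bu=h(\cdot)u$ and $Cf=f(0)$ we get $h(t)=Ce^{At}B$.

For each $F\in\Sigma$, Lemma~\ref{lem:bern} gives
\[
|\langle G,R_n-R\rangle|\le|\langle F,R_n-R\rangle|+\pi\sqrt{2r}\,\|G-F\|_\W\|R_n-R\|_{\Ht}.
\]
Since $G\in\W_0$, it follows that $\langle G,R_n\rangle\to\langle G,R\rangle$. The norm is weakly lower semicontinuous, so $R$ is optimal. Then $J(R_n)\to J(R)$ forces $\|R_n\|_{\Ht}\to\|R\|_{\Ht}$, and the convergence is strong.

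Finally, let $R_n$ be optimal for $G^{(n)}$, whose cost we call $J_n$. From $J_n(R_n)\le0$ and Lemma~\ref{lem:bern} we see that $(R_n)$ is bounded. By the same lemma, $J_n\to J$ uniformly on bounded subsets of $\Sigma_r$. Hence $(R_n)$ is a minimizing sequence for $J$.
\end{proof}

The last assertion explains why $J$ is the appropriate cost. If $G$ is discretized with an error that tends to zero in $\W$, then the ordinary $\Ht$ optimal models of the discretizations accumulate at minimizers of $J$. This holds even when the $\Ht$ norms of the discretizations diverge.

\begin{remark}[Failure of existence in $\W$]\label{rem:nonexist}
Let $G(s)=D/(s+1)$ with an operator $D$ of norm one. For $R\in\Sigma_r$, \eqref{eq:pair} gives $\langle G,R\rangle=\tr(R(1)^*D)$, and $R(1)$ has rank at most $r$. By \eqref{eq:point},
\begin{equation}\label{eq:firstorder}
|\langle G,R\rangle|\le\|R(1)\|_{\mathcal N_1}\le\sqrt{r/2}\,\|R\|_{\Ht},\qquad\text{so}\qquad J(R)\ge-r/2 .
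\end{equation}
Take $U=Y=\ell_2$ and $D=\diag(1-1/k)_{k\ge1}$. The first inequality is then strict unless $R(1)=0$, so $J>-r/2$ on $\Sigma_r$. If $\Pi$ projects onto $r$ coordinates, then $J(\Pi/(s+1))=r/2-\tr(\Pi D)$, which comes arbitrarily close to $-r/2$. This system of the form \eqref{eq:sys} thus has no optimal model of any order $r\ge1$.
\end{remark}

\subsection{An illustrative example}\label{ss:heat}

Let $\mathcal A$ be the Dirichlet Laplacian on $\Omega=(0,1)^q$, $q\ge2$. Let $\omega_{\rm con},\omega_{\rm obs}\subset\Omega$ be cubes whose intersection contains an open cube $Q$ of side $\ell$. We take $U=L_2(\omega_{\rm con})$ and $Y=L_2(\omega_{\rm obs})$, with $\mathcal B$ the extension by zero and $\mathcal C$ the restriction. For $q=2$ this is the example of \cite[Section~3.4]{TBG} with overlapping domains. By Lemma~\ref{lem:repr}, $G\in\W_0$.

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $-\mathcal A$, so that $\mu_k\asymp k^{2/q}$. We claim that
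\begin{equation}\label{eq:heatd}
\frac{\ell^2}{2\mu_{k+1}}\le d_k^2\le\frac1{2\mu_{k+1}} .
\end{equation}
Keeping the first $k$ modes leaves an error of norm at most $1/(\re s+\mu_{k+1})$ at $s$, which gives the upper bound. For the lower bound, let $R\in\Sigma_k$ and $\nu=\mu_{k+1}/\ell^2$. The span of the first $k+1$ Dirichlet eigenfunctions of $Q$, extended by zero, contains a unit vector $f$ with $R(\nu)f=0$. It satisfies $f\in H_0^1(\Omega)$ and $\|\nabla f\|^2\le\nu$. By the Cauchy--Schwarz inequality,
\[
1\le\langle(\nu-\mathcal A)^{-1}f,f\rangle\,(\nu+\|\nabla f\|^2)\le2\nu\,\langle G(\nu)f,f\rangle .
\]
Hence $\|G(\nu)-R(\nu)\|\ge1/(2\nu)$ and $\|G-R\|_\W^2\ge1/(2\nu)$, as claimed.

Theorem~\ref{thm:value} now gives
\begin{equation}\label{eq:heatm}
m_r\asymp\log(r+1)\quad(q=2),\qquad m_r\asymp r^{1-2/q}\quad(q\ge3).
\end{equation}
Since $m_r$ is unbounded, $G\notin\Ht$, and every reduced model has infinite $\Ht$ error. Nevertheless, optimal models of all orders exist by Theorem~\ref{thm:exist}. We bound their errors in Section~\ref{ss:main}.

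\section{$\Ht$ optimality conditions}\label{sec:opt}

We now turn to the properties of optimal models.

\subsection{Revisiting the conditions in the Hardy space}

The result that we improve reads as follows.

\begin{theorem}[{\cite[Theorem~9]{TBG}}]\label{thm:TBG}
Let $G\in\Ht$, and let $G_r(s)=\sum_{j=1}^rc_jb_j^*/(s-\lambda_j)$ be an $\Ht$ optimal approximation of order $r$. Then $E=G-G_r$ satisfies
\begin{equation}\label{eq:TBG}
E(-\bar\lambda_j)b_j=0,\qquad c_j^*E(-\bar\lambda_j)=0,\qquad c_j^*E'(-\bar\lambda_j)b_j=0,\qquad j=1,\dots,r .
\end{equation}
\end{theorem}

These conditions do not by themselves limit the error. For instance, $\diag(0,\varepsilon I_r)/(s+1)$ satisfies \eqref{eq:TBG} for $G=\diag(1,\varepsilon I_r)/(s+1)$, and for small $\varepsilon$ it misses almost all of $G$.

To get more, we use an exchange argument. By \eqref{eq:greedy}, one spare state lowers the cost by nearly $\|E\|_\W^2$. The error of an optimal model must therefore be small if one of its states can be freed cheaply. Discarding a pole is not enough for this. The function $(s-1)^{r-1}/(s+1)^r$ is orthogonal to every scalar model of lower order whose only pole is $-1$. The remaining poles have to move.

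\subsection{Removing one state from a reduced model}

\begin{theorem}[State removal]\label{thm:remove}
There is an absolute constant $\kappa$ with the following property. Let $r\ge1$ and $R\in\Sigma_r\setminus\Sigma_{r-1}$. Then there are realizations $(A_w,B,C_w)$ of dimension $r$, affine in $w\in\Cx$ and with $A_w$ Hurwitz for $|w|\le2$, whose transfer functions $R_w$ satisfy
\[
R_0=R,\qquad R_1\in\Sigma_{r-1},\qquad \sup_{|w|\le2}\|R_w-R\|_{\Ht}^2\le\kappa\,\frac{\log(r+1)}r\,\|R\|_{\Ht}^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{ss:proofremove}. It finds many approximate eigenvectors of the state matrix and selects by averaging one that contributes little to the output. A rank one feedback then makes it an exact eigenvector, which can be deleted. The complex parameter is needed because a small change of $R$ need not be a small change of the linear term in $J$. On the disc $|w|\le2$, optimality and Harnack's inequality will control that term.

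\subsection{Optimality conditions on the whole half-plane}\label{ss:main}

\begin{theorem}[Interpolatory and pointwise conditions for $\Ht$ optimality]\label{thm:main}
Let $G\colon\Cx_+\to\mathcal L(U,Y)$ be holomorphic, let $r\ge1$, and let $G_r$ be as in \eqref{eq:rom}. Put $E=G-G_r$ and $Z(s)=(s+A^*)^{-1}$.
\begin{enumerate}
\item If $G_r$ is locally optimal, then either $E=0$ or $G_r\notin\Sigma_{r-1}$. Moreover, the functions
\begin{equation}\label{eq:interp}
E(s)B^*Z(s),\qquad Z(s)C^*E(s),\qquad Z(s)C^*E(s)B^*Z(s)
\end{equation}
have only removable singularities in $\Cx_+$.
\item If $G_r$ is optimal, then $\|G_r\|_{\Ht}^2=m_r$ and, with the absolute constant $K=8\kappa$,
\begin{equation}\label{eq:main}
2\re s\,\|G(s)-G_r(s)\|^2\le K\,\frac{\log(r+1)}r\,\|G_r\|_{\Ht}^2\qquad\text{for all }s\in\Cx_+ .
\end{equation}
The difference $m_r-m_{r-1}$ is also bounded by the right-hand side of \eqref{eq:main}.
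\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ss:proofmain}. Part 1 follows the state space variation of \cite{Wilson,VGA}, and part 2 rests on Theorem~\ref{thm:remove}. The constant that we obtain is large, and we have not tried to optimize it.

\begin{remark}[Semi-simple poles]
Let $A=\diag(\lambda_1,\dots,\lambda_r)$, and let $b_j$ and $c_j$ be the columns of $B^*$ and $C$. The columns, rows and entries of the three functions in \eqref{eq:interp} are, respectively,
\[
\frac{E(s)b_j}{s+\bar\lambda_j},\qquad\frac{c_j^*E(s)}{s+\bar\lambda_j},\qquad\frac{c_j^*E(s)b_k}{(s+\bar\lambda_j)(s+\bar\lambda_k)} .
\]
Thus part 1 contains Theorem~\ref{thm:TBG}. It also gives $c_j^*E'(-\bar\lambda_j)b_k=0$ whenever $\lambda_j=\lambda_k$.
\end{remark}

\begin{remark}[Sharpness]
Let $G=I_n/(s+1)$ with $n>r$, and let $\Pi$ be an orthogonal projection of rank $r$. Then $G_r=\Pi/(s+1)$ has cost $-r/2$, so it is optimal by \eqref{eq:firstorder}. Here
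\[
\|G-G_r\|_\W^2=\frac12=\frac1r\|G_r\|_{\Ht}^2,\qquad\|G-G_r\|_{\Ht}^2=\Bigl(1-\frac rn\Bigr)\|G\|_{\Ht}^2 .
\]
So \eqref{eq:main} is sharp up to the logarithm. Letting $n\to\infty$ shows that there is no comparable bound for the $\Ht$ error.
\end{remark}

We can now compare optimal models with the best approximations in $\W$. By \eqref{eq:output}, the resulting estimates also bound output errors.

\begin{corollary}[A priori error bounds]\label{cor:bounds}
Let $G\in\W_0$, and for each $r\ge1$ let $G_r$ be any optimal model. Then, for all $r,n\ge1$,
\begin{align}
\|G-G_r\|_\W^2&\le8\pi^2K\,\frac{\log(r+1)}r\sum_{k=0}^{r-1}d_k^2,\label{eq:every}\\
\frac1n\sum_{r=n}^{2n-1}\|G-G_r\|_\W^2&\le3\pi^2d_n^2 .\label{eq:mean}
\end{align}
If $G\in\Ht$, then also $\|G-G_r\|_\W^2\le Kr^{-1}\log(r+1)\|G\|_{\Ht}^2$.
\end{corollary}

\begin{proof}
The first and last bounds follow from \eqref{eq:main}, combined with \eqref{eq:value} and with $m_r\le\|G\|_{\Ht}^2$, respectively. By \eqref{eq:greedy}, $\|G-G_r\|_\W^2\le m_{r+1}-m_r$. Summing this and using \eqref{eq:jump} for $m_{2n}-m_n$ gives \eqref{eq:mean}.
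\end{proof}

For the heat equation of Section~\ref{ss:heat} we have $d_r\asymp r^{-1/q}$ by \eqref{eq:heatd}. By \eqref{eq:heatm} and \eqref{eq:main}, every optimal model satisfies
\[
\|G-G_r\|_\W\le c\,\log(r+1)\,d_r\quad(q=2),\qquad\|G-G_r\|_\W\le c\,\sqrt{\log(r+1)}\;d_r\quad(q\ge3),
\]
where $c$ depends only on $q$ and $\ell$. In the $\W$ norm these interpolants are thus within a logarithmic factor of the best model of the same order.

\section{Conclusions and future work}

The $\Ht$ model reduction problem does not require a finite $\Ht$ norm. Its optimal value is finite precisely on $\W$, it is solvable on $\W_0$, and its local minimizers are tangential Hermite interpolants. Its global minimizers also satisfy the bound \eqref{eq:main} at all points and in all directions.

Several questions remain open. We do not know whether the logarithm in Theorems~\ref{thm:remove} and~\ref{thm:main} can be removed. That would give $\|G-G_r\|_\W\to0$ for every $G\in\W_0$. At present we have this convergence when $m_r\log r=o(r)$, and otherwise only in the mean, by \eqref{eq:mean}. Our proof also uses complex perturbations, so it does not cover models that are optimal only among those with real coefficients.

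\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of Theorem~\ref{thm:remove}}\label{ss:proofremove}

Call a realization $(A,B,C)$ of dimension $n\ge1$ \emph{input normal} if $A$ is Hurwitz and
\begin{equation}\label{eq:normal}
A+A^*+BB^*=0 .
\end{equation}
A minimal realization takes this form in coordinates where its controllability Gramian is the identity. If $R$ is the transfer function of an input normal realization, then
\begin{equation}\label{eq:energy}
\|R\|_{\Ht}=\|C\|_{\HS},\qquad\int_T^\infty\|B^*e^{At}x\|^2\dd t=\|e^{AT}x\|^2\quad(T\ge0,\ x\in\Cx^n).
\end{equation}
We use the associated all-pass function $\Theta(s)=I-B^*(s-A)^{-1}B$. It is the identity on $\ker B$ and maps the finite dimensional space $U_0=\operatorname{Range}(B^*)$ into itself. For $a=\alpha+i\omega$ with $\alpha\ge0$ and for $u\in U$, set
\begin{equation}\label{eq:xv}
x=(\bar a-A^*)^{-1}Bu,\qquad v=\Theta(a)^*u=u-B^*x .
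\end{equation}
By \eqref{eq:normal}, $(A+\bar a)x=Bu-BB^*x$ and $\re\langle u,B^*x\rangle=\alpha\|x\|^2+\frac12\|B^*x\|^2$. Therefore
\begin{equation}\label{eq:approxeig}
(A+\bar a)x=Bv,\qquad2\alpha\|x\|^2=\|u\|^2-\|v\|^2 .
\end{equation}
In particular, $\Theta$ is contractive on $\Cx_+$ and unitary on the imaginary axis.

By \eqref{eq:approxeig}, small singular values of $\Theta(a)$ produce approximate eigenvectors of $A$. We first show that there are many of them. Fix $\tau=1/9$, and let $N(a)$ be the number of singular values of $\Theta(a)|_{U_0}$ that are at most $\tau$.

\begin{lemma}\label{lem:count}
Let $(A,B,C)$ be input normal of dimension $n$, and let all eigenvalues of $A$ satisfy $0<\alpha_-\le-\re\lambda\le\alpha_+$. Then $N$ vanishes outside the strip $\alpha_-/(5n)\le\re a\le5n\alpha_+$, and
\[
\int_{\Cx_+}\frac{N(a)}{(\re a)^2}\dd S(a)\ge\frac{\pi\tau^4}{16}\,n .
\]
\end{lemma}

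\begin{proof}
We regard $\Theta$ as a square matrix on $U_0$. By \eqref{eq:normal},
\[
\det\Theta(s)=\frac{\det(s-A-BB^*)}{\det(s-A)}=\prod_{j=1}^n\frac{s+\bar\lambda_j}{s-\lambda_j}.
\]
If $N(a)\ge1$, then $|\det\Theta(a)|\le\tau$. With $\alpha=\re a$ we obtain
\[
\frac{80}{81}\le1-|\det\Theta(a)|^2\le\sum_{j=1}^n\frac{4\alpha|\re\lambda_j|}{|a-\lambda_j|^2}\le4n\min\Bigl\{\frac\alpha{\alpha_-},\frac{\alpha_+}\alpha\Bigr\},
\]
which proves the first claim.

For $t>0$ consider $f=\tr\bigl((t+\Theta^*\Theta)^{-1}\Theta^*\Theta'\bigr)$. Since $I-\Theta(t+\Theta^*\Theta)^{-1}\Theta^*=t(t+\Theta\Theta^*)^{-1}$,
\[
\frac{\partial f}{\partial\bar s}=t\tr\bigl((t+\Theta^*\Theta)^{-1}\Theta'^*(t+\Theta\Theta^*)^{-1}\Theta'\bigr)=\sum_{j,k}\frac{t\,|\theta_{jk}|^2}{(t+\sigma_j^2)(t+\sigma_k^2)} .
\]
Here $\Theta=\sum_j\sigma_ju_jv_j^*$ is a singular value decomposition at the given point, and $\theta_{jk}=u_j^*\Theta'v_k$. On the imaginary axis, $f=(1+t)^{-1}(\det\Theta)'/\det\Theta$, and both functions are $O(|s|^{-2})$ at infinity. Green's theorem on large half-discs and the argument principle therefore give
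\begin{equation}\label{eq:green}
\int_{\Cx_+}\sum_{j,k}\frac{t\,|\theta_{jk}|^2}{(t+\sigma_j^2)(t+\sigma_k^2)}\dd S=\frac{\pi n}{1+t}.
\end{equation}
Multiplying by $t$ and letting $t\to\infty$, we get $\int_{\Cx_+}\sum_{j,k}|\theta_{jk}|^2\dd S=\pi n$ by monotone convergence.

Now take $t=\tau^4/4$. The terms of \eqref{eq:green} with $\sigma_j,\sigma_k>\tau$ contribute at most $t\tau^{-4}\pi n=\pi n/4$. The other terms thus contribute at least $\pi n/2$. At a point $a$ they occupy $N(a)$ rows and $N(a)$ columns of the matrix $(\theta_{jk})$, so their sum is at most $2N(a)\|\Theta'(a)\|^2/t$. Cauchy's estimate gives $\|\Theta'(a)\|\le1/\re a$. The integral in the lemma is therefore at least $\pi nt/4$.
\end{proof}

Next we remove a state when the real parts of the poles lie in a given band. The feedback used here is a localized, rank one variant of Frostman's shift of an inner function.

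\begin{lemma}\label{lem:band}
Under the assumptions of Lemma~\ref{lem:count} there are $x\in\Cx^n\setminus\{0\}$ and $v\in U$ such that
\[
A_w=A-w\,\frac{Bvx^*}{\|x\|^2},\qquad C_w=C-w\,\frac{Cxx^*}{\|x\|^2},\qquad R_w(s)=C_w(s-A_w)^{-1}B
\]
have the following properties. The vector $x$ is an eigenvector of $A_1$, and $C_1x=0$. For $|w|\le2$, the matrix $A_w$ is Hurwitz and
\[
\|R_w-R_0\|_{\Ht}^2\le\kappa_0\,\frac Ln\,\|C\|_{\HS}^2,\qquad L=\log\frac{25n^2\alpha_+}{\alpha_-},\quad\kappa_0=5184\,\tau^{-4}.
\]
\end{lemma}

\begin{proof}
Write $R=R_0$. Take $a=\alpha+i\omega\in\Cx_+$ and a unit vector $u\in U_0$ with $\|\Theta(a)^*u\|\le\tau$, and define $x,v$ by \eqref{eq:xv}. By \eqref{eq:approxeig} we have $x\ne0$ and $A_1x=-\bar ax$. Clearly $C_1x=0$. We estimate $R_w-R$ for any such pair $(a,u)$, and then choose the pair.

The resolvent identity and \eqref{eq:approxeig} give
\[
\varphi(s):=\frac{x^*(s-A)^{-1}B}{\|x\|^2}=\frac{2\alpha}{1-\|v\|^2}\cdot\frac{u^*\Theta(s)-v^*}{s-a}.
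\]
For $\xi\in\R$ it follows that
\[
\|\varphi(i\xi)\|\le\frac{2\alpha}{(1-\|v\|)\,|i\xi-a|}\le\frac{9\alpha}{4\,|i\xi-a|},\qquad|\varphi(i\xi)v|\le\frac14 .
\]
By the maximum principle, $|1+w\varphi(s)v|\ge1/2$ for $\re s\ge0$ and $|w|\le2$. Since $\det(s-A_w)=\det(s-A)\,(1+w\varphi(s)v)$, the matrix $A_w$ is Hurwitz. The Sherman--Morrison formula yields
\[
R_w(s)-R(s)=-w\,\frac{(Cx+R(s)v)\,\varphi(s)}{1+w\varphi(s)v}.
\]
So $\|R_w(i\xi)-R(i\xi)\|_{\HS}\le9\alpha\|Cx+R(i\xi)v\|/|i\xi-a|$. Using $\int_\R|i\xi-a|^{-2}\dd\xi=\pi/\alpha$, we obtain
\begin{equation}\label{eq:Phi}
\|R_w-R\|_{\Ht}^2\le\Phi(a,u):=81\alpha\|Cx\|^2+\frac{81\alpha^2}\pi\int_\R\frac{\|R(i\xi)v\|^2}{|i\xi-a|^2}\dd\xi .
\end{equation}

The expression $\Phi(a,u)$ is defined through \eqref{eq:xv} for every $u\in U_0$. As $\|\Theta(a)\|\le1$, its sum over any orthonormal family of vectors $u$ is at most
\[
\Psi(a):=81\alpha\|C(\bar a-A^*)^{-1}B\|_{\HS}^2+\frac{81\alpha^2}\pi\int_\R\frac{\|R(i\xi)\|_{\HS}^2}{|i\xi-a|^2}\dd\xi .
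\]
By \eqref{eq:energy}, $\int_0^\infty e^{A^*t}BB^*e^{At}\dd t=I$. Plancherel's theorem therefore gives
\[
\int_\R\|C(\bar a-A^*)^{-1}B\|_{\HS}^2\dd\omega=2\pi\int_0^\infty e^{-2\alpha t}\|Ce^{A^*t}B\|_{\HS}^2\dd t\le2\pi\|C\|_{\HS}^2 .
\]
The integral over $\omega$ of the second term of $\Psi$ equals $162\pi\alpha\|R\|_{\Ht}^2$. Hence $\int_\R\Psi(\alpha+i\omega)\dd\omega\le324\pi\alpha\|C\|_{\HS}^2$. Integrating over the strip of Lemma~\ref{lem:count}, and then using the lower bound of that lemma, we find
\[
\int_{\{N\ge1\}}\frac{\Psi(a)}{\alpha^2}\dd S(a)\le324\pi L\|C\|_{\HS}^2\le\kappa_0\frac Ln\|C\|_{\HS}^2\int_{\{N\ge1\}}\frac{N(a)}{\alpha^2}\dd S(a).
\]
The set $\{N\ge1\}$ has positive measure, so it contains a point $a$ with $\Psi(a)\le\kappa_0Ln^{-1}\|C\|_{\HS}^2N(a)$. At this point there are $N(a)$ orthonormal vectors $u$ with $\|\Theta(a)^*u\|\le\tau$. One of them has $\Phi(a,u)\le\Psi(a)/N(a)$, and \eqref{eq:Phi} completes the proof.
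\end{proof}

It remains to eliminate the dependence on $\alpha_+/\alpha_-$. We do so by showing that wide bands of poles are almost orthogonal.

\begin{lemma}\label{lem:bessel}
Let $(A,B,C)$ be input normal of dimension $r$, and put $\rho=16r^2$. For $j\in\mathbb Z$, let $X_j$ be the sum of the generalized eigenspaces of $A$ with $\rho^j\le-\re\lambda<\rho^{j+1}$, and let $P_j$ be the orthogonal projection onto $X_j$. Then $\sum_jP_j\le9I$.
\end{lemma}

\begin{proof}
By \eqref{eq:energy}, the map $x\mapsto f_x$, $f_x(t)=B^*e^{At}x$, is an isometry into $L_2(\R_+;U)$, and $\|e^{At}\|\le1$. Put $I_j=[\rho^{-j-2},\rho^{-j+1})$. We claim that
\begin{equation}\label{eq:conc}
\int_{\R_+\setminus I_j}\|f_x(t)\|^2\dd t\le\frac{\|x\|^2}r,\qquad x\in X_j .
\end{equation}

Let $\hat A=A|_{X_j}$ and $\hat B=P_jB$. This pair again satisfies \eqref{eq:normal}, so $\|\hat B\|_{\HS}^2=-2\re\tr\hat A\le2r\rho^{j+1}$. Since $f_x(t)=\hat B^*e^{\hat At}x$, the interval $[0,\rho^{-j-2})$ contributes at most $(2r/\rho)\|x\|^2=\|x\|^2/(8r)$.

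For late times, choose an orthonormal basis in which $\hat A=\Lambda+M$, with $\Lambda$ diagonal and $M$ strictly upper triangular. By \eqref{eq:normal}, $M$ is the strictly upper triangular part of $-\hat B\hat B^*$. Thus $\|M\|\le\|\hat B\hat B^*\|_{\HS}\le2r\rho^{j+1}$. Expand $e^{\hat At}$ by iterating the variation of constants formula around $e^{\Lambda t}$. Terms with $r$ or more factors $M$ vanish, so at $T=\rho^{1-j}$ we get
\[
\|e^{\hat AT}\|\le e^{-\rho^jT}\sum_{k=0}^{r-1}\frac{(\|M\|T)^k}{k!}\le e^{1-16r^2}(512r^5)^{r-1}\le e^{-9r^2},
\]
where we used $\log(512r^5)\le7r$. By \eqref{eq:energy}, the interval $[T,\infty)$ contributes at most $e^{-18r^2}\|x\|^2\le\|x\|^2/(2r)$. This proves \eqref{eq:conc}.

Let $x_j\in X_j$, and split each $f_{x_j}$ into its parts on and off $I_j$. Each $t>0$ lies in three of the intervals $I_j$, and at most $r$ of the spaces $X_j$ are nonzero. Therefore
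\[
\Bigl\|\sum_jx_j\Bigr\|\le\sqrt3\Bigl(\sum_j\|x_j\|^2\Bigr)^{1/2}+\frac1{\sqrt r}\sum_j\|x_j\|\le3\Bigl(\sum_j\|x_j\|^2\Bigr)^{1/2}.
\]
So the summation map $\mathcal S\colon\bigoplus_jX_j\to\Cx^r$ has norm at most $3$, and $\sum_jP_j=\mathcal S\mathcal S^*\le9I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remove}]
Take an input normal realization $(A,B,C)$ of $R$ of dimension $r$. By Lemma~\ref{lem:bessel}, $\sum_j\|CP_j\|_{\HS}^2\le9\|R\|_{\Ht}^2$, while $\sum_j\dim X_j=r$. Hence there is a $j$ with $n=\dim X_j\ge1$ and
\begin{equation}\label{eq:pigeon}
\frac{\|CP_j\|_{\HS}^2}n\le\frac{9\|R\|_{\Ht}^2}r .
\end{equation}
The space $X_j$ is invariant under $A$. With respect to $X_j\oplus X_j^\perp$, equation \eqref{eq:normal} forces the cascade form
\[
A=\begin{bmatrix}\hat A&-\hat B\tilde B^*\\0&\tilde A\end{bmatrix},\qquad B=\begin{bmatrix}\hat B\\\tilde B\end{bmatrix},\qquad C=\begin{bmatrix}\hat C&\tilde C\end{bmatrix},
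\]
in which both diagonal subsystems are input normal. Apply Lemma~\ref{lem:band} to $(\hat A,\hat B,\hat C)$, with $\alpha_+/\alpha_-=16r^2$. This gives $x$, $\hat A_w$, $\hat C_w$ and $\hat R_w$. Define $A_w$ and $C_w$ by replacing $\hat A$ and $\hat C$ with $\hat A_w$ and $\hat C_w$, leaving all other blocks unchanged.

Then $A_w$ is Hurwitz for $|w|\le2$, and $R_0=R$. The vector $(x,0)$ is an eigenvector of $A_1$ in the kernel of $C_1$. Passing to the quotient by its span shows that $R_1\in\Sigma_{r-1}$. Block substitution gives
\[
R_w(s)=\hat R_w(s)\tilde\Theta(s)+\tilde C(s-\tilde A)^{-1}\tilde B,\qquad\tilde\Theta(s)=I-\tilde B^*(s-\tilde A)^{-1}\tilde B .
\]
If $n=r$, the second subsystem is absent and $\tilde\Theta=I$. Since $\tilde\Theta$ is unitary on the imaginary axis, Lemma~\ref{lem:band} and \eqref{eq:pigeon} yield
\[
\|R_w-R\|_{\Ht}^2=\|\hat R_w-\hat R_0\|_{\Ht}^2\le9\kappa_0\,\frac{\log(400r^4)}r\,\|R\|_{\Ht}^2 .
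\]
As $\log(400r^4)\le13\log(r+1)$, the theorem holds with $\kappa=117\kappa_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:proofmain}

\emph{Part 1.} Suppose that $G_r\in\Sigma_{r-1}$. Then $G_r+\varepsilon\,cb^*/(s+\bar a)\in\Sigma_r$ for all $\varepsilon\in\Cx$, $a\in\Cx_+$, $b\in U$ and $c\in Y$. By local optimality, the term of \eqref{eq:expand} that is of first order in $\varepsilon$ vanishes. This says that $c^*E(a)b=0$, so $E=0$.

Denote the functions in \eqref{eq:interp} by $F_1,F_2,F_3$. Let $G_{r,\varepsilon}$ be the transfer function of $(A+\varepsilon\dot A,\,B+\varepsilon\dot B,\,C+\varepsilon\dot C)$, with arbitrary bounded perturbations and small $\varepsilon\in\Cx$. Then $\|G_{r,\varepsilon}-G_r\|_{\Ht}=O(|\varepsilon|)$, and \eqref{eq:contour} gives
\[
\langle E,G_{r,\varepsilon}-G_r\rangle=\frac{\bar\varepsilon}{2\pi i}\oint_\Gamma\tr\bigl(\dot C^*F_1+F_2\dot B^*-F_3\dot A^*\bigr)\dd s+O(|\varepsilon|^2).
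\]
By \eqref{eq:expand} and local optimality, $\oint_\Gamma F_j\dd s=0$ for $j=1,2,3$. Since $sZ=I-ZA^*=I-A^*Z$, we have
\[
sF_1=EB^*-F_1A^*,\qquad sF_2=C^*E-A^*F_2,\qquad sF_3=F_2B^*-F_3A^* .
\]
As $E$ is holomorphic, induction on $k$ shows that $\oint_\Gamma s^kF_j\dd s=0$ for all $k\ge0$ and $j=1,2$. Testing with polynomials that have prescribed Taylor coefficients at the eigenvalues of $-A^*$, we see that all principal parts of $F_1$ and $F_2$ vanish. In particular $F_2B^*$ is holomorphic, and the same argument then applies to $F_3$.

\medskip
\emph{Part 2.} The function $t\mapsto J(tG_r)$ on $\R$ is minimal at $t=1$. Hence $\re\langle G,G_r\rangle=\|G_r\|_{\Ht}^2$ and $m_r=-J(G_r)=\|G_r\|_{\Ht}^2$. If $G_r\in\Sigma_{r-1}$, then $E=0$ and $m_r=m_{r-1}$, and there is nothing more to prove.

Otherwise let $R_w$ be the family of Theorem~\ref{thm:remove} for $R=G_r$, and put
\[
\delta^2=\kappa\,\frac{\log(r+1)}r\,\|G_r\|_{\Ht}^2,\qquad g(w)=\delta^2-2\re\langle E,R_w-G_r\rangle .
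\]
One circle $\Gamma$ serves in \eqref{eq:contour} for all $|w|\le2$. So $\langle E,R_w\rangle$ is holomorphic in $\bar w$, and $g$ is harmonic for $|w|<2$. By optimality and \eqref{eq:expand},
\[
0\le J(R_w)-J(G_r)=\|R_w-G_r\|_{\Ht}^2-2\re\langle E,R_w-G_r\rangle\le g(w).
\]
Harnack's inequality for the nonnegative function $g$ gives $g(1)\le3g(0)=3\delta^2$. Therefore
\[
J(R_1)\le-m_r+3\delta^2 .
\]
Since $R_1\in\Sigma_{r-1}$, this shows that $m_r-m_{r-1}\le3\delta^2$. By \eqref{eq:greedy} with $k=r-1$, it also shows that $\|G-R_1\|_\W^2\le3\delta^2$. Finally, \eqref{eq:point} gives
\[
\|G-G_r\|_\W\le\|G-R_1\|_\W+\|R_1-G_r\|_{\Ht}\le(\sqrt3+1)\,\delta .
\]
As $(\sqrt3+1)^2<8$, this proves \eqref{eq:main}. \qed

\end{document}
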